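# A short proof of the output-weight bound on variational norms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kůrková (2012) showed that the variation of a function computed by an infinite network is at most the $\mathcal L^1$-norm of its output weights. We prove her general theorem by applying the Hahn–Banach extension theorem once, to a regularized error. For $\mathcal L^p$, $\mathcal C_c$ and $\mathcal C_0$ we give an independent proof with no linear functionals, in which each hidden unit is replaced by the nearest of finitely many units. We also show that the general theorem has no proof of this elementary kind.

*Keywords:* Neural networks; Variational norm; Integral transforms; Approximation from a dictionary

## 1. Introduction

Many constructions in approximation theory first write a function as an integral and then replace the integral by a finite sum. In neurocomputing the integral is

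$$f(x)=\int_A w(a)\phi(x,a)\,d\mu(a),$$

where $\phi(\cdot,a)$ is a hidden unit with parameter $a$ and $w(a)$ is its output weight. By results of Maurey (see Pisier, 1981), Jones (1992) and Barron (1993), the number of units needed to approximate $f$ in a Hilbert space is controlled by the variation $\|f\|_G$ with respect to the set $G$ of units. The link to the integral representation is the inequality

$$\|f\|_G\le\|w\|_{\mathcal L^1(A,\mu)}.\tag{1}$$

Barron (1993) obtained (1) for trigonometric units by random sampling. Kůrková, Kainen, and Kreinovich (1997) used Riemann sums on compact sets. Bochner integration was used by Girosi and Anzellotti (1993), Kainen and Kůrková (2009) and Kainen and Vogt (2013). Siegel and Xu (2023, Lemma 3) used it for compact dictionaries in Hilbert spaces.

Kůrková (2012, Theorem 5.1) proved (1) in every function space whose bounded linear functionals commute with kernel operators. Her proof derives a dual formula for the variation from Mazur's separation theorem. To reach $\mathcal L^p$, $\mathcal C_c$ and $\mathcal C_0$ (her Corollary 5.3), she checks commutativity using the representation theorems for their duals and Fubini's theorem. The shortest earlier route we know replaces the dual formula by the classical separation proof of the mean value theorem for vector integrals (see Diestel & Uhl, 1977, Chapter II). That route still needs the separation theorem and the representation theorems.

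In this paper we prove both of her statements in full with neither of these tools and without vector integration. The general statement needs only the extension of a functional from a line. The concrete one needs only Jensen's inequality, Tonelli's theorem, dominated convergence and separability. The devices we use are classical and are credited where they appear. Our contribution is to arrange them so that the remaining machinery is unnecessary.

Section 2 fixes notation. Sections 3 and 4 contain the two proofs. Section 5 shows why the method of Section 4 cannot give the general theorem, and Section 6 compares the proofs with earlier ones. Background facts are stated in the Appendix.

## 2. Transforms and norms induced by a dictionary

Let $\Omega\subseteq\mathbb R^d$ and $A\subseteq\mathbb R^s$ be nonempty, $\mu$ a $\sigma$-finite measure on $A$, and $(\mathcal X,\|\cdot\|)$ a real normed space of functions on $\Omega$, not necessarily complete. For $\phi:\Omega\times A\to\mathbb R$ write $\phi_a=\phi(\cdot,a)$. We assume throughout that the *dictionary*

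$$G=\{\phi_a\mid a\in A\}$$

is a bounded subset of $\mathcal X$, and put $s_G=\sup_{g\in G}\|g\|$. The norm of $w\in\mathcal L^1(A,\mu)$ is denoted $\|w\|_1$. We write $f=T_\phi(w)$ when

$$f(x)=\int_A w(a)\phi_a(x)\,d\mu(a)\qquad\text{for all }x\in\Omega.$$

The *$G$-variation* of $f\in\mathcal X$ is

$$\|f\|_G=\inf\{c>0\mid f/c\in\operatorname{cl}\operatorname{conv}(G\cup-G)\},$$

with $\inf\emptyset=\infty$. By a *network* we mean a finite sum $\sum c_ig_i$ with $c_i\in\mathbb R$ and $g_i\in G$. The set $\operatorname{conv}(G\cup-G)$ contains $0$, and hence every network with $\sum|c_i|\le1$. So for $c>0$,

$$f\text{ is a limit in }\mathcal X\text{ of networks with }\textstyle\sum|c_i|\le c\quad\Longrightarrow\quad\|f\|_G\le c.\tag{2}$$

The space $\mathcal X$ has the *commutativity property* if, for all such $\phi,\mu,w$ with $f=T_\phi(w)\in\mathcal X$,

$$l(f)=\int_A w(a)\,l(\phi_a)\,d\mu(a)\qquad\text{for every }l\in\mathcal X^*.\tag{3}$$

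Here $\mathcal X^*$ is the space of bounded linear functionals on $\mathcal X$.

## 3. Variation in spaces with the commutativity property

By (2), we need a network whose error is small and whose weights are controlled. The $\ell_1$-regularized error measures both at once, and its optimal value is a seminorm. This seminorm is a Peetre $K$-functional, used for dictionaries by Barron, Cohen, Dahmen, and DeVore (2008). We estimate it in the way one usually estimates the norm of a vector integral (Rudin, 1991, Theorem 3.29).

The next statement is Theorem 5.1 of Kůrková (2012).

**Theorem 3.1.** *Let $\mathcal X$ have the commutativity property, $G$ be bounded in $\mathcal X$, $w\in\mathcal L^1(A,\mu)$, and $f=T_\phi(w)\in\mathcal X$. Then $\|f\|_G\le\|w\|_1$.*

**Proof.** Fix $c>\|w\|_1$ and $\gamma>0$. For $h\in\mathcal X$ put

$$K(h)=\inf\Big\{\big\|h-\sum c_ig_i\big\|+\gamma\sum|c_i|\Big\},$$

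with the infimum over all networks. Networks can be added and scaled, so $K$ is a seminorm. The zero network gives $K(h)\le\|h\|$, and a network with one unit gives $K(\phi_a)\le\gamma$.

By Theorem A.1 there is a linear functional $l$ with $l(f)=K(f)$ and $|l|\le K$. Thus $l\in\mathcal X^*$ and $|l(\phi_a)|\le\gamma$, and (3) yields

$$K(f)=\int_A w(a)\,l(\phi_a)\,d\mu(a)\le\gamma\|w\|_1<\gamma c.$$

Hence some network satisfies both $\|f-\sum c_ig_i\|<\gamma c$ and $\sum|c_i|<c$. As $\gamma$ is arbitrary, (2) gives $\|f\|_G\le c$. Let $c\downarrow\|w\|_1$. □

The proof uses (3) only for the given $f$. Finiteness of $\|f\|_G$, which is a hypothesis of the dual formula in Kůrková (2012, Theorem 4.1), is here part of the conclusion.

## 4. Variation in Lebesgue spaces and spaces of continuous functions

In the concrete spaces the networks can be written down, and commutativity need not be checked. We keep $n$ units and transfer the weight of every other unit to the nearest of them. This rule comes from the standard proof of the Pettis measurability theorem (Hytönen, van Neerven, Veraar, & Weis, 2016, Section 1.1). The closest argument for networks is that of Siegel and Xu (2023, Lemma 3), who approximate a Bochner integrand by simple functions with values in the dictionary.

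We assume that each $\phi(x,\cdot)$ is measurable and, in case (i) below, that $\phi$ is jointly measurable. Kůrková (2012) assumes this implicitly by using Fubini's theorem; see also the end of the Appendix. The next statement is her Corollary 5.3.

**Theorem 4.1.** *Let $\mathcal X$ be one of the spaces*

(i) *$\mathcal L^p(\Omega,\rho)$, with $1\le p<\infty$ and $\rho$ $\sigma$-finite;*

(ii) *$\mathcal C_c(\Omega)$ with the supremum norm, $\Omega$ locally compact;*

(iii) *$\mathcal C_0(\mathbb R^d)$ with the supremum norm.*

*Let $G$ be bounded in $\mathcal X$, $w\in\mathcal L^1(A,\mu)$, and $f=T_\phi(w)\in\mathcal X$. Then $\|f\|_G\le\|w\|_1$.*

**Proof.** If $\|w\|_1=0$ then $f=0$, so by scaling we may assume $\|w\|_1=1$. In cases (ii) and (iii) put $p=1$.

Choose $g_1,g_2,\ldots\in G$ dense in $G$ (Lemma A.2). Each function $a\mapsto\|\phi_a-g_i\|$ is measurable. In case (i) this is part of Tonelli's theorem, and otherwise the norm is a supremum over a countable dense subset of $\Omega$.

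Fix $n$. For $i\le n$, let $A_i$ be the set of $a$ for which $g_i$ is nearest to $\phi_a$ among $g_1,\dots,g_n$, with ties going to the least index. These sets form a measurable partition of $A$. Put

$$c_i=\int_{A_i}w\,d\mu,\qquad f_n=\sum_{i=1}^n c_ig_i,$$

so that $\sum|c_i|\le1$. Jensen's inequality for the probability measure $|w|\,d\mu$ gives

$$|f(x)-f_n(x)|^p=\Big|\sum_{i=1}^n\int_{A_i}\big(\phi_a(x)-g_i(x)\big)w(a)\,d\mu(a)\Big|^p\le\sum_{i=1}^n\int_{A_i}|\phi_a(x)-g_i(x)|^p\,|w(a)|\,d\mu(a).$$

In case (i), integrate over $x$ using Tonelli's theorem. Otherwise take the supremum over $x$. Either way,

$$\|f-f_n\|^p\le\int_A\min_{i\le n}\|\phi_a-g_i\|^p\,|w(a)|\,d\mu(a).\tag{4}$$

The minimum is at most $(2s_G)^p$ and, by density, tends to $0$ for every $a$. So $f_n\to f$ by dominated convergence, and (2) gives $\|f\|_G\le1$. □

The units $g_i$ do not depend on $f$, the weights $c_i$ depend linearly on $w$, and (4) bounds the error explicitly.

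Commutativity in these spaces now follows as a by-product. For $l\in\mathcal X^*$ we have $l(f_n)=\sum_i\int_{A_i}w(a)\,l(g_i)\,d\mu(a)$. As $n\to\infty$, the unit nearest to $\phi_a$ converges to $\phi_a$, and dominated convergence gives (3).

## 5. Variation with respect to characteristic functions

Heaviside perceptrons compute characteristic functions of half-spaces. Their kernel is Borel, and their dictionary is bounded in $\mathcal L^p(\Omega)$ when $\Omega$ has finite Lebesgue measure. So Theorem 4.1(i) applies to them.

In the supremum norm, however, an uncountable dictionary of characteristic functions is not separable, and (1) can fail. The following example adapts a familiar class of sets violating the uniform law of large numbers. It is not used in the proofs above.

**Proposition 5.1.** *Let $\Omega=\mathbb N$, $\mathcal X=\ell_\infty$, $A=[0,1)$ with Lebesgue measure, and $w\equiv1$. There is a Borel kernel $\phi$ with values in $\{0,1\}$ such that $f=T_\phi(w)\in\mathcal X$ and $\|f\|_G=\infty$.*

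**Proof.** List as $B_1,B_2,\ldots$ all sets which, for some $m\ge1$, are unions of exactly $m$ of the $2m$ intervals $[\frac{j-1}{2m},\frac j{2m})$. Put $\phi(k,a)=\chi_{B_k}(a)$. Then $f\equiv\frac12$.

Any $m$ parameters lie in at most $m$ of those $2m$ intervals, so some $B_k$ avoids them all. Thus every network vanishes at some $k$ and has distance at least $\frac12$ from $f$. □

This example shows that a nonconstructive step in Theorem 3.1 is unavoidable. Let ZF + DC denote set theory with the axiom of choice weakened to dependent choice. It suffices for elementary measure theory and for the proofs of Theorem 4.1 and Proposition 5.1.

**Corollary 5.2.** *If ZF is consistent, then Theorem 3.1 is not provable in ZF + DC.*

**Proof.** By Theorem A.3, we may consistently assume that every $l\in\ell_\infty^*$ has the form $l(h)=\sum_ku_kh(k)$ with $u\in\ell_1$. For every kernel whose dictionary is bounded in $\ell_\infty$,

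$$\sum_k|u_k|\int_A|w(a)\phi(k,a)|\,d\mu(a)\le s_G\|u\|_{\ell_1}\|w\|_1<\infty,$$

so termwise integration gives (3). Then $\ell_\infty$ has the commutativity property, and Proposition 5.1 contradicts Theorem 3.1. □

## 6. Discussion

The larger simplification is in the concrete spaces. There the single estimate (4) replaces Mazur's theorem, the dual formula for variation, the description of $(\mathcal L^p)^*$ and the Riesz representation theorem. Compared with the Bochner approach, it avoids constructing a vector integral and identifying that integral with the pointwise one.

For the general theorem the gain is more modest. The proof drops the dual formula and needs only the extension theorem, from which separation theorems are usually derived. A reader who takes separation for granted can use the classical mean value argument, which is no longer than ours. Our advantage over that argument is in prerequisites, since one explicit seminorm replaces the proof of the separation theorem. By Corollary 5.2, the remaining use of Hahn–Banach cannot be replaced by any argument within ZF + DC.

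## Appendix

The first fact is the Hahn–Banach extension theorem (Rudin, 1991, Theorem 3.3), applied to the functional $tf\mapsto tK(f)$ on $\mathbb Rf$.

**Theorem A.1.** *If $K$ is a seminorm on a real vector space $\mathcal X$ and $f\in\mathcal X$, then there is a linear functional $l$ on $\mathcal X$ with $l(f)=K(f)$ and $|l(h)|\le K(h)$ for all $h$.*

The next fact is the usual separability of the classical spaces. We include a proof so that $\rho$ may be defined on any $\sigma$-algebra.

**Lemma A.2.** *In each case of Theorem 4.1, $G$ is separable.*

**Proof.** Subsets of separable metric spaces are separable, so it suffices to place $G$ in one.

In cases (ii) and (iii), each member of $\mathcal X$ is uniformly continuous and is arbitrarily small outside suitable bounded sets. It is therefore a uniform limit on $\Omega$ of finite rational combinations of characteristic functions of dyadic cubes. There are countably many such combinations.

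In case (i), the sets $\{\phi<r\}$, $r\in\mathbb Q$, all lie in a $\sigma$-algebra generated by countably many measurable rectangles $E_j\times F_j$. Let $\Sigma_0$ be generated by the $E_j$ and a countable cover of $\Omega$ by sets of finite measure. Then $G\subseteq\mathcal L^p(\Omega,\Sigma_0,\rho)$. For $1\le p<\infty$, the $\mathcal L^p$-space of a $\sigma$-finite measure on a countably generated $\sigma$-algebra is separable (Cohn, 2013, Proposition 3.4.5). □

The last fact is used only in Corollary 5.2. It follows from the model of Shelah (1984) in which every set of reals has the Baire property; see Schechter (1997, Chapter 29) and Luxemburg and Väth (2001).

**Theorem A.3.** *If ZF is consistent, then so is ZF + DC together with the statement that every bounded linear functional on $\ell_\infty$ is given by an element of $\ell_1$.*

We close with two remarks on the measurability conventions of Section 4. First, where $w\ne0$, measurability of $\phi(x,\cdot)$ follows from the existence of $T_\phi(w)(x)$. The other parameters may be discarded, since shrinking $G$ can only increase $\|f\|_G$.

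Second, case (i) also covers kernels measurable only for the completed product measure. Such a kernel agrees almost everywhere with a product-measurable kernel $\phi'$. After removing a null set from $A$, we have $\phi'_a=\phi_a$ in $\mathcal L^p$ for all $a$, and $f=T_{\phi'}(w)$ almost everywhere. This is all that the proof uses.

## References

Barron, A. R. (1993). Universal approximation bounds for superpositions of a sigmoidal function. *IEEE Transactions on Information Theory*, 39, 930–945.

Barron, A. R., Cohen, A., Dahmen, W., & DeVore, R. A. (2008). Approximation and learning by greedy algorithms. *Annals of Statistics*, 36, 64–94.

Cohn, D. L. (2013). *Measure theory* (2nd ed.). Birkhäuser.

Diestel, J., & Uhl, J. J. (1977). *Vector measures*. American Mathematical Society.

Girosi, F., & Anzellotti, G. (1993). Rates of convergence for radial basis functions and neural networks. In *Artificial neural networks for speech and vision* (pp. 97–113). Chapman & Hall.

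Hytönen, T., van Neerven, J., Veraar, M., & Weis, L. (2016). *Analysis in Banach spaces, Vol. I*. Springer.

Jones, L. K. (1992). A simple lemma on greedy approximation in Hilbert space and convergence rates for projection pursuit regression and neural network training. *Annals of Statistics*, 20, 608–613.

Kainen, P. C., & Kůrková, V. (2009). An integral upper bound for neural network approximation. *Neural Computation*, 21, 2970–2989.

Kainen, P. C., & Vogt, A. (2013). Bochner integrals and neural networks. In *Handbook on neural information processing*. Springer.

Kůrková, V. (2012). Complexity estimates based on integral transforms induced by computational units. *Neural Networks*, 33, 160–167.

Kůrková, V., Kainen, P. C., & Kreinovich, V. (1997). Estimates of the number of hidden units and variation with respect to half-spaces. *Neural Networks*, 10, 1061–1068.

Luxemburg, W. A. J., & Väth, M. (2001). The existence of non-trivial bounded functionals implies the Hahn–Banach extension theorem. *Zeitschrift für Analysis und ihre Anwendungen*, 20, 267–279.

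Pisier, G. (1981). Remarques sur un résultat non publié de B. Maurey. In *Séminaire d'analyse fonctionnelle 1980–1981*. École Polytechnique.

Rudin, W. (1991). *Functional analysis* (2nd ed.). McGraw-Hill.

Schechter, E. (1997). *Handbook of analysis and its foundations*. Academic Press.

Shelah, S. (1984). Can you take Solovay's inaccessible away? *Israel Journal of Mathematics*, 48, 1–47.

Siegel, J. W., & Xu, J. (2023). Characterization of the variation spaces corresponding to shallow neural networks. *Constructive Approximation*, 57, 1109–1132. Numbering as in arXiv:2106.15002.
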